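# A Short Proof of the Finite Time Rate for Active Identification of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagenmaker and Jamieson (2020) proposed an algorithm that identifies a stable linear system with adaptively designed periodic inputs. Their main theorem says that it eventually learns as fast as if the best periodic input were known in advance. We give a short proof, for the same algorithm and with the same rate. Apart from the standard self-normalized bound, it uses one concentration lemma, which concerns the noise alone. The effect of the designed input then follows from the triangle inequality. Our burn-in time contains a term, the mixing time multiplied by $d+\log(1/\delta)$, that is missing from the explicit burn-in in their appendix. A two-dimensional example shows that their explicit statement is false without such a term.

## 1 Introduction

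How quickly a dynamical system can be learned depends on its inputs, and the most informative inputs depend on the unknown system. Adaptive input design therefore alternates between estimation and planning. Wagenmaker and Jamieson [12], cited below as WJ, analyzed such a scheme for

$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad x_0=0,\qquad \eta_t\sim\mathcal N(0,\sigma^2I)\ \text{ independent}.$$

Here $A\in\mathbb R^{d\times d}$ is unknown and has spectral radius $\rho<1$, the matrix $B\in\mathbb R^{d\times p}$ is known, and the expected average input power is limited to $\gamma^2$.

Their main result, Theorem 2.3, bounds the estimation error in terms of the covariates that the best periodic input would produce. Its proof fills four appendices. It combines small-ball estimates for noise and for periodic inputs, an analysis of transients, and a perturbation theory for minimal eigenvectors. We replace these with three observations.

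1. Given the past, the mean of the states in an epoch is a matrix with $d$ columns. Projecting these columns away leaves pure noise and costs only $d$ dimensions. So the covariates dominate the noise covariance, whatever the input.
2. The response to the input is the state minus the response to the noise. Once the covariates dominate the noise, they dominate the input response too. No cross term needs to be estimated.
3. The steady state covariance is a sum of squares. The resolvent identity therefore compares the planned and true covariances in the semidefinite order, with no eigenvectors to track.

We prove Theorem 2.3 of WJ in full, without its assumption on the length of the first epoch, and we recover their asymptotic upper bound. WJ also state a version with an explicit burn-in, Theorem B.1. That version is false as printed, and Section 3 gives a correction and a counterexample. We do not revisit their lower bound.

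### 1.1 Related Works

We know of no other proof of WJ's theorem. Chatzikiriakos et al. [3] extend it to ARX systems by invoking WJ's analysis. Wagenmaker et al. [13] study a different algorithm for task-dependent losses, and Chatzikiriakos et al. [2] treat finite model classes. Ito and Proutiere [4] obtain sharp bounds for adaptively tuned noise inputs, using a state reset. As WJ observe, noise inputs can be worse than periodic ones by a factor of $d$.

For passive identification, the small-ball approach is due to Simchowitz et al. [10], and Ziemann [14] gives a shorter argument for Gaussian processes. Our Lemma 6 follows instead the argument of Jedra and Proutiere [6], with a projection inserted. Removing a deterministic shift by projection is a familiar device from regression and from the smoothed analysis of matrices; see [8] for the latter. The least squares step is that of [1, 9], which WJ also use. The idea that planning errors matter only in weakly excited directions is WJ's. Our counterexample uses a change of measure of the kind found in [5].

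### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_M^2=w^\top Mw$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and for matrices they refer to the semidefinite order. The letter $C$ denotes a sufficiently large universal constant. Let

$$\Gamma_t=\sum_{s<t}A^s(A^s)^\top,\qquad \Sigma=\sigma^2I+\frac{\gamma^2}{p}BB^\top,\qquad G_t=\sum_{s<t}A^s\Sigma(A^s)^\top,$$

and put $G=G_\infty$ and $\lambda=\lambda_{\min}(G)$. The *mixing time* is

$$\tau=\min\{t\ge1:\ A^tG(A^t)^\top\preceq G/4\}.$$

Since $G=G_t+A^tG(A^t)^\top$, we have $G_t\succeq\frac34G$ for $t\ge\tau$.

A $k$-periodic signal $u$ has Fourier coefficients $U_z=\frac1k\sum_{t=1}^kz^{-t}u_t$, indexed by $z^k=1$. Its power is $\sum_z\|U_z\|^2$. Let $\mathcal U_k(\gamma^2)$ be the set of real mean-zero $k$-periodic signals of power at most $\gamma^2$. With $R_z=(zI-A)^{-1}$, define

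$$S_u=\sum_{z^k=1}R_zBU_zU_z^*B^\top R_z^*,\qquad \Lambda_k=\max_{u\in\mathcal U_k(\gamma^2)}\lambda_{\min}(G+S_u).$$

By Parseval's identity, $S_u$ is the average of $s_ts_t^\top$ over a period, where $s_t=\sum_{r\ge0}A^rBu_{t-1-r}$ is the steady state response. WJ write $\gamma^2\Gamma_k^u$ for $S_u$ and $\sigma^2\Gamma_t+\frac{\gamma^2}{p}\Gamma_t^B$ for $G_t$.

The excitation available in a direction $w$ is bounded by

$$F(w)=\|w\|_G^2+\gamma^2\|B\|^2\Big(\sum_{s\ge0}\|w^\top A^s\|\Big)^2.$$

Let $\mu=\min_{\|w\|=1}F(w)$. Since $\|w^\top R_z\|\le\sum_s\|w^\top A^s\|$, we have $\lambda\le\Lambda_k\le\mu$.

The logarithmic factors are those of WJ. With $\bar\rho=(1+\rho)/2$ and $\beta=\sup_s\|A^s\|\bar\rho^{-s}$, set

$$g_T=\frac{16\beta^2\gamma^2(1+T)}{(1-\rho)^2}+4\Big(1+\log\frac2\delta\Big)\operatorname{tr}G_T,\qquad L_k=\log\frac1\delta+d+\log\det(I+g_TG_k^{-1}).$$

Thus $g_TI$ is their $\bar\Gamma_T$.

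## 2 Main Results

We first recall the algorithm. Epoch $j\ge0$ has length $T_j=3^jT_0$ and period $k_j=2^jk_0$, and it ends at time $t_j=T_0+\dots+T_j$. At that time the algorithm forms $V_j=\sum_{t<t_j}x_tx_t^\top$, the least squares estimate $\hat A_j$ from all data so far, and a radius $\epsilon_j$ given by

$$\epsilon_j^2=\frac{\sigma^2}{\lambda_{\min}(V_j)}\Big(16\log\frac{5^d}{\delta}+8\log\det(I+g_{t_j}D_j^{-1})\Big).$$

Of the matrix $D_j$ specified by WJ, we use only that $D_j\succeq\frac12G_{k_j}$.

**Algorithm 1 (WJ).** In epoch $0$, play $u_t\sim\mathcal N(0,\frac{\gamma^2}{p}I)$. For epoch $i\ge1$, let $k=k_i$ and $W=V_{i-1}/T_i$, and let hats denote quantities computed from $\hat A_{i-1}$.

1. Compute
$$\Phi=\max_{u\in\mathcal U_k(\gamma^2/2)}\lambda_{\min}(W+\hat S_u).\tag{1}$$
Let $\mathcal M$ be the set of unit vectors $w$ with
$$\|w\|_W^2\le\min_{\|v\|=1}\Big(\|v\|_W^2+\tfrac43\gamma^2\max_{z^k=1}\|v^\top\hat R_zB\|^2\Big).$$
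2. Test whether, for all $z^k=1$ and $w\in\mathcal M$,
$$4\epsilon_{i-1}\|\hat R_z\|\le1,\qquad \frac{32}{3}\epsilon_{i-1}\gamma^2\|w^\top\hat R_z\|^2\frac{\|\hat R_zB\|^2}{\|\hat R_z\|}\le\Phi.\tag{2}$$
3. If the test passes and $FT=\texttt{True}$, choose a maximizer of (1). If it passes and $FT=\texttt{False}$, choose a maximizer with $\sigma^2\hat\Gamma_k$ in place of $W$. If it fails, optimize over a subset of the frequencies.
4. Play the chosen signal plus independent $\mathcal N(0,\frac{\gamma^2}{2p}I)$ noise.

The subset in step 3 will not matter. WJ's pseudocode multiplies $W$ by $k^2$ in the definition of $\mathcal M$. This only shrinks $\mathcal M$, so our proof covers that reading too.

An epoch may end in the middle of a period. Cyclic shifts do not change the objective, so we break ties by choosing a shift whose incomplete period has at most its proportional share of the energy. One exists by averaging. This convention affects only the power bound, which would otherwise carry a factor $1+k/T$.

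### 2.1 Asymptotic Rate of Algorithm 1

Let $\Lambda_*=\lim_j\max_u\lambda_{\min}(\sigma^2\Gamma_{2^j}+S_u)$, where $u$ ranges over all $2^j$-periodic signals of power at most $\gamma^2$. After rescaling $\delta$, the following gives the asymptotic rate in Theorem 2.2 of WJ. We deduce it from the finite time analysis in Appendix A.

**Theorem 1.** *Fix either value of $FT$. For all sufficiently small $\epsilon$, and then all sufficiently small $\delta$, we have $\mathbb P[\|\hat A_i-A\|>\epsilon]\le3\delta$ whenever*

$$t_i\ge\frac{C\sigma^2}{\epsilon^2\Lambda_*}\log\frac1\delta.$$

### 2.2 Finite Time Performance of Algorithm 1

The accuracy needed for planning is the largest number $\bar\epsilon_k$ such that, for all $z^k=1$ and all unit $w\in\mathbb R^d$,

$$\bar\epsilon_k\|R_z\|\le1,\qquad \bar\epsilon_k\gamma^2\|B\|^2\|R_z\|\,\|w^\top R_z\|^2\le\Lambda_k\Big(1+\frac{\|w\|_G^2}{\mu}\Big).\tag{3}$$

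**Theorem 2 (main theorem).** *Run Algorithm 1 with $FT=\texttt{True}$. Let $\delta\in(0,1)$, $i\ge1$, $T=t_i$ and $k=k_i$. Suppose that*

- **(a)** $T\ge C\tau(d+\log\frac1\delta)$ *and* $T\ge\|B\|^2$;
- **(b)** $T\ge3k$ *and* $\gamma\sum_{s\ge T/3}\|A^sB\|\le\sqrt\lambda$;
- **(c)** $T\ge C\sigma^2L_{k/2}/(\lambda\bar\epsilon_k^2)$.

*Then, with probability at least $1-3\delta$,*

$$\|\hat A_i-A\|\lesssim\sigma\sqrt{\frac{\log\frac1\delta+d+\log\det(I+g_TG_k^{-1})}{T\Lambda_k}}.$$

*The inputs satisfy $\mathbb E\big[\frac1T\sum_{t<T}\|u_t\|^2\big]\le\gamma^2$.*

For any $T_0$ and $k_0$, the three conditions hold for all large $T$. Indeed, $k=O(T^{0.64})$, $L_{k/2}=O(\log T)$, and $\bar\epsilon_k$ is bounded below uniformly in $k$. Moreover, $\Lambda_k\ge\lambda_{\min}(\sigma^2\Gamma_k+S_{u^*})$ for every feasible $u^*$, including WJ's optimal input. Hence Theorem 2 implies their Theorem 2.3.

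### 2.3 Covariates Under Periodic Inputs

The main step does not depend on how the inputs are designed.

**Proposition 3.** *Assume (a) and (b). Let the signal of each epoch $j\ge1$ be any element of $\mathcal U_{k_j}(\gamma^2/2)$ chosen from past data, and let $u$ be the signal of epoch $i$. With probability at least $1-2\delta$,*

$$V_{i-1}\gtrsim TG,\qquad V_i\gtrsim TS_u,\qquad \|w\|_{V_i}^2\lesssim TF(w)\quad\text{for all }w.$$

## 3 Interpreting the Results

Theorem B.1 of WJ makes "large $T$" explicit through three conditions: a lower bound on $T_0/k_0$, a settling time, and an accuracy requirement. We recall them in Appendix B. The last is printed one epoch later than it is needed. We read it at the time of planning, as WJ do in their Theorem B.6(c).

**Proposition 4.** *For suitable universal constants, the hypotheses of WJ's Theorem B.1, read in this way, imply (b) and (c). Its conclusion therefore holds once (a) is added.*

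The requirement $T\ge\|B\|^2$ in (a) compensates for a factor of $B$ dropped in WJ's derivation of $\bar\Gamma_T$ (their Lemma D.4). It can be deleted if $g_T$ is multiplied by $\max\{1,\|B\|^2\}$.

The other requirement in (a) already follows from WJ's bound on $T_0/k_0$ as soon as $k\ge\tau$. For shorter periods it is a real addition, and it cannot be omitted.

**Proposition 5.** *For any choice of the universal constants in WJ's Theorem B.1, there is an instance with $d=p=2$ and $\|B\|=1$ that satisfies its hypotheses, in either reading, and violates its conclusion. In this instance $T\ge c_0\tau(d+\log\frac1\delta)$, where $c_0>0$ depends only on the constant in the error bound.*

In the example, the exploration noise counteracts the designed input at a resonant frequency. The corresponding gap in WJ is in the proof of their Proposition E.2. There the response to noise from earlier periods is treated as constant over a period, although it can oscillate with the input.

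Propositions 4 and 5 are proved in Appendices B and C. Neither is used to prove Theorem 2.

## 4 Proof of Theorem 2

The power bound is immediate. Epoch $0$ has expected power $\gamma^2$. In every later epoch, the signal and the independent centered noise each contribute at most $\gamma^2/2$.

For the error bound, note that $T_i\ge2T/3$ and $T_{i-1}\ge2T/9$. We will use Young's inequality: convolution with a sequence of matrices $(M_s)$ has norm at most $\sum_s\|M_s\|$ on $\ell^2$.

**Controlling the noise.**

**Lemma 6.** *Let $y_0=0$ and $y_{t+1}=Ay_t+\xi_t$, where the $\xi_t$ are independent centered Gaussians with covariances between $\Sigma/2$ and $\Sigma$. Let $Y$ have rows $y_0^\top,\dots,y_{N-1}^\top$. Let $Q$ be a fixed orthogonal projection on $\mathbb R^N$ whose kernel has dimension at most $d$. If $N\ge C\tau(d+\log\frac1\delta)$, then with probability at least $1-\delta$,*

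$$\tfrac14NG\preceq Y^\top QY\preceq2NG.$$

*Proof.* Fix $w$ with $\|w\|_G=1$. The vector $Yw$ is a linear image of the sequence $(\Sigma^{-1/2}\xi_t)$, whose covariance is at most $I$. By Young's inequality, and Cauchy–Schwarz on blocks of length $\tau$, this linear map has norm at most

$$\sum_{s\ge0}\|w^\top A^s\Sigma^{1/2}\|\le\sqrt\tau\sum_{j\ge0}\|(A^{j\tau})^\top w\|_G\le2\sqrt\tau.$$

So the covariance of $Yw$ has norm at most $4\tau$. Its trace lies between $\frac38(N-\tau)$ and $N$, and applying $Q$ lowers the trace by at most $4\tau d$. Therefore $\|QYw\|^2$ has the law of $\sum_ja_jZ_j^2$, with independent standard normal $Z_j$ and

$$0\le a_j\le4\tau,\qquad N/3\le\sum_ja_j\le N.$$

By [7, Lemma 1], such a sum is within $2(x\sum_ja_j^2)^{1/2}+2x\max_ja_j$ of its mean with probability at least $1-2e^{-x}$. For $x=\log(2\cdot9^d/\delta)$, this deviation is at most $N/24$.

Take a union bound over a $\frac14$-net of the unit sphere of $\|\cdot\|_G$ with at most $9^d$ points. The maximum absolute value of a quadratic form on the sphere is at most twice that on the net [11, Section 4.4]. So the deviation is at most $N/12$ for all $w$ on the sphere. ∎

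**Controlling the covariates (proof of Proposition 3).** Let $\tilde u_t$ be the periodic part of the input, taken to be zero before epoch $1$. Its energy satisfies

$$\sum_{t<T}\|\tilde u_t\|^2\le\frac{\gamma^2}2\sum_{j=1}^i(T_j+k_j)\le\gamma^2T.$$

Write $x_t=\tilde x_t+y_t$, where $\tilde x$ is the response to $\tilde u$ and $y$ is the response to the process and exploration noise. Lemma 6 with $Q=I$ gives, with probability at least $1-\delta$,

$$\sum_{t<T}y_ty_t^\top\preceq2TG.\tag{4}$$

Together with Young's inequality for $\tilde x$, this yields $\|w\|_{V_i}^2\le4TF(w)$.

Next, condition on the history at the start of epoch $i-1$. The matrix of states in that epoch is $X=M+Y$, where $M$ is fixed and $Y$ is the response to that epoch's noise. Let $Q$ project onto the orthogonal complement of the columns of $M$. By Lemma 6, with probability at least $1-\delta$,

$$V_{i-1}\succeq X^\top QX=Y^\top QY\succeq\frac{T}{18}G.\tag{5}$$

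The remaining claim follows deterministically from (4) and (5). Let $J$ consist of the last $k\lfloor T/(3k)\rfloor$ times before $T$, so that $T/6\le|J|\le T/3$. Write $\|\cdot\|_J$ for the $\ell^2$ norm over $J$. Extend $u$ periodically to all times, and let $s_t$ be its steady state response. Every $t\in J$ is at least $T/3$ steps into epoch $i$, so

$$s_t-\tilde x_t=\sum_{r\ge T/3}A^rB(u_{t-1-r}-\tilde u_{t-1-r}).$$

For each $r$, the sequence in parentheses has norm at most $2\gamma\sqrt T$ over $J$. By (b), $\|w^\top(s-\tilde x)\|_J\le2\sqrt T\|w\|_G$. Since $s=x-y+(s-\tilde x)$, the triangle inequality gives

$$\sqrt{|J|}\,\|w\|_{S_u}=\|w^\top s\|_J\le\|w\|_{V_i}+(\sqrt2+2)\sqrt T\|w\|_G\lesssim\|w\|_{V_i},$$

where the last step is (5). ∎

**Controlling the estimation error.** The self-normalized bound [1, Theorem 1] states that, for a fixed $\Omega\succ0$ and a fixed unit vector $v$, with probability at least $1-\delta'$,

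$$\Big\|(V_j+\Omega)^{-1/2}\sum_{t<t_j}x_t\eta_t^\top v\Big\|^2\le\sigma^2\Big(2\log\frac1{\delta'}+\log\det(I+\Omega^{-1}V_j)\Big)\quad\text{for all }j.$$

Apply it with $\Omega=TG$ and $\delta'=5^{-d}\delta$ to each point of a $\frac12$-net of the unit sphere with at most $5^d$ points. This controls the operator norm up to a factor of two. From now on we work on this event and that of Proposition 3, which together have probability at least $1-3\delta$.

For unit $w$, condition (a) gives

$$F(w)\le\frac43\operatorname{tr}G_T+\frac{4\beta^2\gamma^2\|B\|^2}{(1-\rho)^2}\le g_T.$$

Hence $\Omega\lesssim V_j\lesssim Tg_TI$ for $j\in\{i-1,i\}$. Since $(\hat A_j-A)^\top=V_j^{-1}\sum_{t<t_j}x_t\eta_t^\top$, we obtain

$$\|\hat A_j-A\|^2\lesssim\frac{\sigma^2L_k}{\lambda_{\min}(V_j)},\qquad j\in\{i-1,i\}.\tag{6}$$

Write $\Lambda=\Lambda_k$ and $\bar\epsilon=\bar\epsilon_k$. It remains to show that $V_i\gtrsim T\Lambda I$.

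By (5) and (6), both $\epsilon_{i-1}^2$ and $\|\hat A_{i-1}-A\|^2$ are $\lesssim\sigma^2L_{k/2}/(T\lambda)$. So (c) gives

$$\max\{\epsilon_{i-1},\|\hat A_{i-1}-A\|\}\le\theta\bar\epsilon,$$

where the universal constant $\theta\le\frac18$ can be made as small as we wish by enlarging $C$. The implied constants below do not depend on $\theta$.

**Comparing the planned and true responses.** By (3), $\|\hat A_{i-1}-A\|\|R_z\|\le\theta$. So $\hat R_z$ exists, and the identity $\hat R_z-R_z=R_z(\hat A_{i-1}-A)\hat R_z$ gives

$$\|\hat R_z\|\le2\|R_z\|,\qquad \|w^\top(\hat R_z-R_z)\|\le2\theta\bar\epsilon\|R_z\|\|w^\top R_z\|\le\|w^\top R_z\|.\tag{7}$$

For unit $w$, both parts of (3) and the bound $\Lambda\le\mu$ now yield

$$\gamma^2\|w^\top(\hat R_z-R_z)B\|^2\le4\theta^2(\Lambda+\|w\|_G^2).$$

Apply $|a+b|^2\le2|a|^2+2|b|^2$ to each term of $\|w\|_{S_u}^2=\sum_z|w^\top R_zBU_z|^2$, and likewise for $\hat S_u$. For every $u\in\mathcal U_k(\gamma^2)$ we get

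$$S_u\preceq2\hat S_u+E,\qquad \hat S_u\preceq2S_u+E,\qquad E=8\theta^2(\Lambda I+G).\tag{8}$$

Let $u^\circ$ attain $\Lambda$. Then $\Lambda I\preceq G+2\hat S_{u^\circ}+E$, which implies $\Lambda I\preceq3G+8\hat S_{u^\circ/\sqrt2}$. The signal $u^\circ/\sqrt2$ is feasible in (1), and $W\gtrsim G$ by (5). Hence

$$\Phi\gtrsim\Lambda.\tag{9}$$

**Passing the test.** The first inequality in (2) holds because $4\epsilon_{i-1}\|\hat R_z\|\le8\theta\le1$.

For the second, take a unit vector $v$ with $F(v)=\mu$. Proposition 3 gives $\|v\|_W^2\lesssim\mu$, and (7) gives $\gamma^2\|v^\top\hat R_zB\|^2\le4\mu$. So every $w\in\mathcal M$ satisfies $\|w\|_G^2\lesssim\|w\|_W^2\lesssim\mu$. By (7) and (3), the left side of the second inequality is then at most a constant times

$$\theta\bar\epsilon\gamma^2\|B\|^2\|R_z\|\|w^\top R_z\|^2\lesssim\theta\Lambda.$$

For small $\theta$, (9) shows that the test passes.

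**Conclusion.** The signal $u$ of epoch $i$ therefore attains (1). By (8),

$$\Phi I\preceq W+\hat S_u\preceq W+2S_u+8\theta^2(\Lambda I+G).$$

For small $\theta$, (9) lets us absorb $8\theta^2\Lambda I$ into the left side. Proposition 3 then gives

$$\Lambda I\lesssim W+S_u+G\lesssim V_i/T.$$

Substituting into (6) proves Theorem 2. ∎

## 5 Discussion

The periodic input needs no probabilistic analysis of its own, because the lower bound for the noise already controls it. We close with two consequences and a question.

- The proof gains nothing from the test (2). Theorem 2 thus also holds when the test is skipped and all frequencies are always used, as in WJ's experiments. That variant does not need the radii $\epsilon_j$, which depend on the true system.
- It suffices to solve the nonconvex problem (1) up to a constant factor, since only the last step uses optimality of the chosen signal.
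- Proposition 5 shows that the term $\tau\log(1/\delta)$ in (a) is necessary. We have not proved that $\tau d$ is necessary when $d\gg\log(1/\delta)$.

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. N. Chatzikiriakos, K. Jamieson and A. Iannelli. High effort, low gain: Fundamental limits of active learning for linear dynamical systems. *AISTATS*, 2026.
3. N. Chatzikiriakos, B. Song, P. Rank and A. Iannelli. Hidden convexity in active learning: A convexified online input design for ARX systems. *CDC*, 2025.
4. K. Ito and A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518, 2026.
5. Y. Jedra and A. Proutiere. Sample complexity lower bounds for linear system identification. *CDC*, 2019.
6. Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. *CDC*, 2020.
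7. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.
8. A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28(2), 2006.
9. T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
10. M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.
11. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
12. A. Wagenmaker and K. Jamieson. Active learning for identification of linear dynamical systems. *COLT*, 2020. arXiv:2002.00495.
13. A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
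14. I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.

## Appendix A. Proof of Theorem 1

Let $T=t_i$ and $k=k_i$. For a fixed system, $L_{k/2}=\log\frac1\delta+O(\log T+\log\log\frac1\delta)$. So for small $\delta$ the hypothesis gives $\sigma^2L_{k/2}/T\le2\epsilon^2\Lambda_*/C$. Conditions (a)–(c) follow once $\epsilon$, and then $\delta$, are small enough. Also $i\to\infty$ as $\delta\to0$.

Fix a $2^j$-periodic signal $u$ of power at most $\gamma^2$ with $\lambda_{\min}(\sigma^2\Gamma_\infty+S_u)\ge\frac34\Lambda_*$. Replace its mean $\bar u$ by $\sqrt2\,\bar u\cos(2\pi t/k)$. For large $i$ the new signal lies in $\mathcal U_k(\gamma^2)$, and its steady state covariance tends to $S_u$ by continuity of $R_z$. Thus, for large $i$,

$$\Lambda_k\ge\max_{u\in\mathcal U_k(\gamma^2)}\lambda_{\min}(\sigma^2\Gamma_\infty+S_u)\ge\Lambda_*/2.$$

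Theorem 2 now settles the case $FT=\texttt{True}$.

For $FT=\texttt{False}$, Section 4 applies unchanged up to its concluding step. In particular, the test passes and $\|\hat A_{i-1}-A\|=O(\epsilon)$. As $\hat A_{i-1}\to A$ and $k\to\infty$, we have $\hat\Gamma_k\to\Gamma_\infty$, and $\hat R_z\to R_z$ uniformly on the unit circle. So for small $\epsilon$ and $\delta$, the planning objective is uniformly within $\Lambda_*/16$ of $\lambda_{\min}(\sigma^2\Gamma_\infty+S_u)$.

At power $\gamma^2/2$ the latter has maximum at least $\Lambda_*/4$, so the chosen signal achieves at least $\Lambda_*/8$. Proposition 3 gives $V_i\gtrsim T(G+S_u)\gtrsim T\Lambda_*I$, and (6) finishes the proof. ∎

## Appendix B. Proof of Proposition 4

WJ assume $\gamma^2\ge(1-\rho)^2/(2\beta^2)$ and the three conditions below. We take their constants $c$ and $c_2$ large, and $c_1\le1$.

**The first epoch.** They require $T_0\ge ck_0(\log\frac1\delta+d+d\log\Theta)$, for an explicit $\Theta\ge1$ that is $O(T_0+\log\frac1\delta)$ for a fixed system. Since $T/k\ge T_0/k_0$, this gives $T\ge ck(d+\log\frac1\delta)\ge9k$.

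**The settling time.** They require $T\ge\frac92T_{ss}(\zeta,k/2)$, with $\zeta=c_1\lambda_{\min}(G_k)\le\lambda$. By the first term in the definition of $T_{ss}$ (their Corollary D.8), this implies

$$2\beta^2b^2\bar\rho^{4T/9}\le\frac k2\zeta(1-\bar\rho^2)\qquad\text{for a number}\qquad b\ge\frac{2k\beta\gamma\|B\|}{1-\bar\rho^{k/2}}\ge\frac{\beta\gamma\|B\|}{1-\bar\rho}.$$

Using $T\ge9k$, and $k(1-x)x^k\le1$ on $[0,1]$, we obtain (b):

$$\Big(\gamma\sum_{s\ge T/3}\|A^sB\|\Big)^2\le b^2\bar\rho^{2T/3}\le\zeta k(1-\bar\rho^2)\bar\rho^{2k}\le\lambda.$$

**The accuracy requirement.** They require $T\ge c_2\sigma^2L_{k/2}/(\bar\epsilon_S^2\lambda_{\min}(G_{k/2}))$, where

$$\bar\epsilon_S=\min_{z^k=1}\min\left\{\frac1{5\|R_z\|},\ \frac{27\Lambda'}{256\gamma^2\|B\|^2\|R_z\|\max_{w\in\bar{\mathcal M}}\|w^\top R_z\|^2}\right\}.$$

Here $\Lambda'=\max_{u\in\mathcal U_k(\gamma^2)}\lambda_{\min}(D+S_u)$ for a matrix $0\preceq D\lesssim G$, so $\Lambda'\lesssim\Lambda_k$. The set $\bar{\mathcal M}$ consists of the unit vectors with $\|w\|_{D'}^2\le\bar\mu$, where $D'\preceq G/2$ and $\bar\mu$ is a minimum over the Jordan blocks of $A$. Dropping a positive term, and factors that are at least one, from their formula gives

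$$\bar\mu\ge\frac{3\gamma^2\|B\|^2}{(1-\nu)^2}+\frac{2\sigma^2+\gamma^2\|B\|^2/p}{1-\nu^2},$$

where $\nu$ is the modulus of some eigenvalue of $A$. To obtain (c), it suffices to show that $\bar\epsilon_S\lesssim\bar\epsilon_k$.

Take a unit left eigenvector for that eigenvalue, and normalize the longer of its real and imaginary parts to get $w'$. Then $\|w'^\top A^s\|\le\sqrt2\nu^s$, so $\mu\le F(w')\le\bar\mu$. Hence $\bar{\mathcal M}$ contains every unit $w$ with $\|w\|_G^2\le2\mu$.

Fix $z$, and put $q(w)=\|w^\top R_z\|$ and $q_0=\max_{\bar{\mathcal M}}q$. Let $v$ be a unit eigenvector of $G$ for $\lambda$, so that $v\in\bar{\mathcal M}$. Given a unit $w$, let $w_\perp$ be its component orthogonal to $v$, and let $h=\sqrt\mu/\|w\|_G$. Then

$$\|v+hw_\perp\|_G^2\le2\mu,\qquad 1\le\|v+hw_\perp\|\le1+h,$$

so $q(v+hw_\perp)\le(1+h)q_0$. By the triangle inequality,

$$q(w)\le q(v)+\frac{q(v+hw_\perp)+q(v)}h\le\Big(2+\frac2h\Big)q_0.$$

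Thus $q(w)^2\le8q_0^2(1+\|w\|_G^2/\mu)$, and a universal multiple of $\bar\epsilon_S$ satisfies (3). ∎

## Appendix C. Proof of Proposition 5

Let $C_0$ be the constant in WJ's error bound. We choose, in this order, a large $K$ depending only on $C_0$, a large $H\ge K$, and a small $\sigma$. We then let $T_0\to\infty$. Set

$$A=-\Big(1-\frac1H\Big)I_2,\qquad B=\begin{pmatrix}1/H&0\\0&1\end{pmatrix},\qquad\gamma=1,\qquad k_0=2,\qquad i=1.$$

Thus $k=4$, $T=4T_0$ and $\tau\lesssim H$. Define $\delta$ by $\log\frac1\delta=K^2T/H$, so that $T\gtrsim\tau(d+\log\frac1\delta)/K^2$. For small $\sigma$ we have $\Sigma\preceq B^2$ and $G\preceq HB^2$.

**The claimed bound.** Every mean-zero $4$-periodic signal has the form $u_t=(-1)^tf+r_t$, where $f\in\mathbb R^2$ and $r$ has frequencies $\pm\pi/2$. The gain $\|R_z\|$ equals $H$ at frequency $\pi$ and lies in $[1/\sqrt2,1]$ at $\pm\pi/2$. So the unit-power signal $u_t=((-1)^t/\sqrt2,\ \cos(\pi t/2))$ has $S_u\succeq I/4$. Also $L_k=(1+o(1))K^2T/H$. Theorem B.1 would therefore give

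$$\mathbb P[\|\hat A_1-A\|>\alpha]\le9\delta,\qquad\alpha=3C_0\sigma K/\sqrt H.\tag{10}$$

Its hypotheses hold. The assumption on $\gamma$ is clear, and the condition on the first epoch holds once $H>8cK^2$. The settling time is $O(\log T)$. In either reading, $\bar\epsilon_S\gtrsim H^{-3}$, and $G_t\succeq I/(2H^2)$ for $t\ge1$. So the accuracy requirement holds for small $\sigma$.

**An alternative law.** Let $\kappa=\sqrt{K/H}$ and $w=(1,-1/(\kappa H))$, and let $q$ be a unit vector orthogonal to $w$. Define a law $\mathbb Q$ for the trajectory by making two changes.

- The system matrix is $A'=A+2\alpha qw^\top$, which has the same eigenvalues as $A$.
- In epoch $1$, the exploration noise has mean $(-1)^t(0,\kappa f_1-f_2)$, where $(-1)^tf+r_t$ is the designed signal.

Under $\mathbb Q$, the input amplitude at frequency $\pi$ is $(f_1,\kappa f_1)$, which $w^\top B$ annihilates. Also $w^\top A'=w^\top A$. So $w^\top x_t$ is a scalar autoregression with coefficient $-(1-1/H)$, driven by $w^\top Br_t$ and by noise of variance at most $\|Bw\|^2\le2/(KH)$. Its response to $r$ is at most a universal constant times $\|Bw\|$. Hence

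$$\mathbb E_{\mathbb Q}(w^\top x_t)^2\lesssim H\|Bw\|^2\lesssim1/K.\tag{11}$$

**The designed signal.** Under $\mathbb Q$, the ergodic theorem shows that $\hat A_0\to A'$ and $W\to G'/3$ in probability, where $G'$ is the analogue of $G$ for $A'$. For fixed $H$, the quantities $A'-A$, $G'-G$ and the limit of $\epsilon_0$ are all $O(\sigma)$. At power $\frac12$ one can achieve $S_u\succeq I/8$. So for small $\sigma$, with probability tending to one, the test passes and the chosen signal satisfies $G/3+S_u\succeq I/10$.

Evaluate this inequality at $v=(Hf_2,-f_1)$. Since $v^\top Bf=0$ and $\|Bv\|^2=\|f\|^2\le\frac12$,

$$H^2f_2^2/10\le\|v\|^2/10\le(H/3+1)\|Bv\|^2\le H.$$

As $f$ is always bounded, $\mathbb E_{\mathbb Q}f_2^2\le11/H$ for large $T_0$.

**Change of measure.** The chain rule for relative entropy, together with (11), gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{2\alpha^2}{\sigma^2}\sum_{t<T}\mathbb E_{\mathbb Q}(w^\top x_t)^2+2T_1\mathbb E_{\mathbb Q}(\kappa f_1-f_2)^2\lesssim(1+C_0^2)\frac{KT}H.$$

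For large $K$, this is at most $\frac14\log\frac1\delta$.

Under $\mathbb Q$ we also have $\hat A_1\to A'$ in probability. Indeed, $\sum_tx_t\eta_t^\top$ has second moment $O(T)$, while $\lambda_{\min}(V_1)\ge\lambda_{\min}(V_0)$ grows linearly. Since $\|A'-A\|\ge2\alpha$, the event $\mathcal E=\{\|\hat A_1-A\|>\alpha\}$ eventually has $\mathbb Q(\mathcal E)\ge\frac12$. The data processing inequality gives

$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$

Therefore $\mathbb P(\mathcal E)\ge\sqrt\delta/4$. For large $T_0$ this exceeds $9\delta$, contradicting (10). ∎
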